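\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title[Sharp Bounds for Asian Options]{Sharp Model-Independent Bounds for Asian Options and Their Extremal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a formula for the largest price of an Asian call with two monitoring dates over all martingales with given marginals. It holds for all integrable marginals, positive weights and strikes, and it reduces the transport problem to maximising an explicit concave function of two variables. For a continuous first marginal we characterise all maximisers and all minimisers. They are unique wherever exercise is still undecided at the first date, and the two graphs of the maximiser can be read off from the formula. For any number of dates the last step of an optimiser has the same two-graph or three-graph form, whereas with three dates the first step need not lie on countably many graphs. Finally, for convex payoffs and finitely many marginals we reduce the upper bound under continuous averaging to the discrete problem. This proves a conjecture of Stebegg.
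\end{abstract}

\maketitle

\section{Introduction}

Call prices determine the law of an asset at each traded maturity, but not the joint law across maturities. A path-dependent option therefore has an interval of prices consistent with the market. Its endpoints are the values of two martingale transport problems \cite{BHP}. For some payoffs the extremal models are well understood. Examples are the forward start straddle \cite{HN,HK} and the payoffs optimised by the left-curtain coupling \cite{BJ16}.

For Asian options, finding the optimal bounds explicitly was named as an open problem in \cite[Section 1.6]{BHP}. Stebegg \cite{St} treated two monitoring dates. Assuming a continuous first marginal and a finite third moment, he showed that some maximiser lies on two graphs and some minimiser on three. His theorem identifies neither the graphs nor the price.

In this article we compute the upper price for arbitrary marginals. For a continuous first marginal we also compute the graphs of the maximiser and describe the full sets of maximisers and minimisers. We then determine which part of this structure survives when there are more dates. We do not obtain a formula for the lower price, or for either price with three or more dates.

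Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 contains the main theorem and its extension to several dates. Section 5 treats continuous averaging.

\section{The Model-Independent Pricing Problem}

Throughout, $\mu_1\preceq\dots\preceq\mu_n$ are probability measures on $\R$ with finite first moments, increasing in convex order. A measure is \emph{continuous} if it has no atoms. We write $\M=\M(\mu_1,\dots,\mu_n)$ for the set of laws on $\R^n$ under which the coordinates $X_1,\dots,X_n$ form a martingale with these marginals. It is non-empty by Strassen's theorem. We use the following results of \cite[Sections 1.5 and 2]{BHP}.

\begin{theorem}[Duality]\label{duality}
The set $\M$ is weakly compact. If $\Phi$ is continuous with at most linear growth, then $\pi\mapsto E_\pi[\Phi]$ is continuous on $\M$. Its maximum equals the infimum of $\sum_i\int\varphi_i\,d\mu_i$ over Lipschitz $\varphi_i$ and bounded Borel $\eta_i$ such that, on all of $\R^n$,
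\begin{equation}\label{hedge}
\Phi(x_1,\dots,x_n)\le\sum_{i\le n}\varphi_i(x_i)+\sum_{i<n}\eta_i(x_1,\dots,x_i)(x_{i+1}-x_i).
\end{equation}
\end{theorem}

\section{An Overview of Known Bounds for Asian Options}

The classical upper bound for an Asian call is its price under the comonotone coupling \cite{DDG}, which ignores the martingale condition. Lower bounds by conditioning are given in \cite{AMS}. With one marginal and continuous averaging, convex payoffs are treated in \cite{St} and general payoffs by Cox and K\"allblad \cite{CK}. Herrmann and Stebegg \cite{HS} prescribe an initial and a terminal law. B\"auerle and Schmithals \cite{BS} identify the worst marginals when finitely many strikes are quoted at two dates. For more dates there are numerical studies \cite{GO,EKK} and results for special costs \cite{PH}. To our knowledge, \cite[Theorem 4.2]{St} has remained the most precise description of the extremal models for the discretely monitored call.

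We borrow several ideas. The exchange argument with a tent function comes from \cite{BJ16,St}. Viewing a call as a supremum over exercise events is customary for Asian options; compare \cite{RS}. Describing a convex hedge through its double tangents follows Hobson and Neuberger \cite{HN}. Hobson and Klimmek \cite{HK} construct decreasing graphs from the difference of the two call price curves, for a different payoff. The use of convexity together with supermodularity in Section 5 has a precursor in \cite[Theorem 4.9]{BS}.

One assertion of \cite[Theorem 4.2]{St} needs a correction. It states that the upper graph of a maximiser can be taken non-increasing on the whole positive half-line.

\begin{example}\label{counter}
Let $\mu_1$ be uniform on $[1,2]\cup[11,12]$ and $\mu_2$ uniform on $\{0,3,10,13\}$. The call prices at strike $5$ agree, so no mass crosses $5$. Hence the only martingale coupling sends $[1,2]$ to $\{0,3\}$ and $[11,12]$ to $\{10,13\}$. Neither graph can be non-increasing.
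\end{example}

We shall see that monotonicity holds, for both graphs, on the set where exercise is undecided.

\section{Bounds for Discretely Monitored Options}

We begin with two dates and write $(X,Y)$ and $(\mu,\nu)$ for $(X_1,X_2)$ and $(\mu_1,\mu_2)$. Fix $a,b>0$ and $K\in\R$. The payoff is
\[
(aX+bY-K)_+=b\,(Y-k(X))_+,\qquad k(x):=\frac{K-ax}{b}.
\]
Let $\overline D$ be its largest expectation over $\M(\mu,\nu)$, and let $x_*:=K/(a+b)$ be the fixed point of $k$.

Write $\pi_x$ for the law of $Y$ given $X=x$. We call $x$ \emph{undecided} if $\pi_x$ charges both $(-\infty,k(x))$ and $(k(x),\infty)$, and \emph{decided} otherwise. At a decided point the conditional price is $((a+b)x-K)_+$. By Jensen's inequality this is the least possible value.

\begin{definition}
Let $C_\mu(z):=\int(x-z)_+\,d\mu(x)$, and put
\[
\Delta:=C_\nu-C_\mu\ge0,\qquad \bar F(t):=\mu((t,\infty)),\qquad L(q):=\int_{1-q}^1F_\nu^{-1}(v)\,dv .
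\]
The pairs $(\int g\,d\nu,\int yg\,d\nu)$ with Borel $g:\R\to[0,1]$ form the compact convex set
\[
Z:=\{(q,e):0\le q\le1,\ L(1)-L(1-q)\le e\le L(q)\}.
\]
For $(q,e)\in Z$ define
\begin{align}
N_t(\ell,u)&:=\Delta(\ell)+\Delta(u)+\int_{(t,\infty)}(x-\ell)\,d\mu(x)+qu-e,\notag\\
h_{q,e}(t)&:=\inf\Big\{\frac{N_t(\ell,u)}{u-\ell}:\ \ell\le t\le u,\ \ell<u\Big\},\label{defh}\\
J(q,e)&:=a\int_\R\big(h_{q,e}(t)-q\one_{t<0}\big)\,dt+be-Kq.\notag
\end{align}
\end{definition}

Here $\Delta$ is the price of a calendar spread. The number $q$ will be the probability of exercise, and $e$ the integral of $Y$ over the exercise event.

\begin{theorem}\label{main}
Let $\mu\preceq\nu$ have finite first moments.
\begin{enumerate}[(a)]
\item The function $J$ is concave, and
\[
\overline D=\max_{(q,e)\in Z}J(q,e).
\]
If $a\le b$, then $\overline D=\max_{0\le q\le1}J(q,L(q))$.
\end{enumerate}
Assume in addition that $\mu$ is continuous.
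\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item $J$ has a unique maximum point $(q,e)$. The set
\[
I:=\{t:h_{q,e}(t)<\min(q,\bar F(t))\}
\]
is a bounded open interval, possibly empty. For $t\in I$ the infimum \eqref{defh} is attained. Let $(\overline T_l(t),\overline T_u(t))$ be any pair attaining it. Off a $\mu$-null set both functions are non-increasing and $\overline T_l<k<\overline T_u$.

A coupling $\pi\in\M(\mu,\nu)$ is a maximiser if and only if $\pi_x$ is carried by $\{\overline T_l(x),\overline T_u(x)\}$ for $\mu$-a.e.\ $x\in I$.

\item There are a Borel set $O$ and Borel functions $\underline T_l<k<\underline T_u$ on $O$ such that $\pi\in\M(\mu,\nu)$ is a minimiser if and only if the following hold: $\mu$-a.e.\ $x\notin O$ is decided; $\pi_x$ is carried by $\{\underline T_l(x),k(x),\underline T_u(x)\}$ for $\mu$-a.e.\ $x\in O$; and
\begin{equation}\label{diag}
\pi(X\in B,\ Y=k(X))=\nu(k(B))\quad\text{for all Borel }B\subseteq O.
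\end{equation}
All minimisers agree on $O\times\R$.

\item There is a maximiser for which every $\pi_x$ is carried by at most two points. There is a minimiser for which this holds for $x\notin O$ and for which, off a $\mu$-null set, $\max\supp\pi_x$ is non-decreasing on $(x_*,\infty)$ and $\min\supp\pi_x$ is non-decreasing on $(-\infty,x_*)$.
\end{enumerate}
\end{theorem}

Since $|x+y|=2(x+y)_+-(x+y)$, the problem of \cite{St} is the case $a=b=1$, $K=0$. Theorem \ref{main} thus contains \cite[Theorem 4.2]{St}, without the third moment and with the correction required by Example \ref{counter}. It also accounts for all of the non-uniqueness observed there: optimisers differ only at decided points.

Now let $n\ge2$ and consider the payoff $(\sum_iw_iX_i-K)_+$ with $w_i>0$. For a history $\xi=(x_1,\dots,x_{n-1})$ put
\[
k(\xi):=\Big(K-\sum_{i<n}w_ix_i\Big)\Big/w_n .
\]
Let $\pi_\xi$ be the law of $X_n$ given $\xi$, and define undecided histories as before.

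\begin{theorem}\label{last}
Let $\pi\in\M(\mu_1,\dots,\mu_n)$ be a maximiser or a minimiser. There are a countable set $\Lambda\subset\R$ and Borel functions $T_l(z)<z<T_u(z)$, defined on a Borel subset of $\R$, such that the following holds for almost every undecided $\xi$ with $z:=k(\xi)\notin\Lambda$.
\begin{enumerate}[(i)]
\item For a maximiser, $\pi_\xi$ is carried by $\{T_l(z),T_u(z)\}$. In this case $T_l$ and $T_u$ are non-decreasing.
\item For a minimiser, $\pi_\xi$ is carried by $\{T_l(z),z,T_u(z)\}$.
\end{enumerate}
If $\mu_{n-1}$ is continuous, then at all other histories $\pi_\xi$ can be replaced by a law on at most two points so that the result is again an optimiser.
\end{theorem}

The final destinations of these undecided paths thus depend only on the running sum. There is no such theorem for the earlier steps.

\begin{theorem}\label{early}
Consider the payoff $(X_1+X_2+X_3)_+$, and either the maximisation or the minimisation problem. There are compactly supported marginals for which the optimiser is unique and has either one of the following properties.
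\begin{enumerate}[(i)]
\item $\mu_1,\mu_2$ are absolutely continuous and the law of $X_2$ given $X_1$ is uniform on $m$ points, for any prescribed $m\in\mathbb N$.
\item $\mu_1,\mu_2$ are continuous and the law of $X_2$ given $X_1$ is continuous.
\end{enumerate}
\end{theorem}

We first prove Theorem \ref{last}. We then treat the minimiser, the upper price and the maximiser, and close with Theorem \ref{early}.

\subsection{Geometry of the Last Step}

We need two known results. The first is from \cite{BJ16} for $n=2$. For general $n$ it is a case of the monotonicity principle of \cite{BG}.

\begin{lemma}[Variational Lemma]\label{var}
Every optimiser is carried by a Borel set $\Gamma\subseteq\R^{n-1}\times\R$ with the following property. No finitely supported measure on $\Gamma$ can be strictly improved by passing to a finitely supported measure with the same $\xi$-marginal, the same last marginal and the same barycentre over each $\xi$.
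\end{lemma}

By inner regularity we take $\Gamma$ to be $\sigma$-compact. Its fibres are denoted by $\Gamma_\xi$. The second result consists of the barrier and shadow descriptions in \cite[Theorem 1.1]{BJ21}, applied to the lift $(F_R(R),X)$. Its last sentence is from \cite{BJ16}.

\begin{lemma}[Shadow Couplings]\label{shadow}
Let $X,R$ be real random variables such that $R$ has a continuous law and $\Law(X)\preceq\nu$. One can adjoin $Y\sim\nu$ whose law given $(X,R)$ has mean $X$ and is carried by at most two points, and such that
\[
\Law(Y;R\le v)\preceq\Law(Y';R\le v),\qquad v\in\R,
\]
for every $Y'\sim\nu$ with $E[Y'|X,R]=X$. If $R$ is a strictly increasing function of $X$, this is the left-curtain coupling, whose upper point is non-decreasing in $X$.
\end{lemma}

For $y^-<y<y^+$ with $y=\lambda y^++(1-\lambda)y^-$, consider the \emph{tent}
\[
f(z):=\lambda(y^+-z)_++(1-\lambda)(y^--z)_+-(y-z)_+ .
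\]
It vanishes off $(y^-,y^+)$, increases strictly on $[y^-,y]$ and decreases strictly on $[y,y^+]$.

\begin{lemma}\label{swap}
Let $y^\pm\in\Gamma_\xi$ and $y\in\Gamma_{\xi'}$. Then $f(k(\xi))\ge f(k(\xi'))$ for a maximiser, and $f(k(\xi))\le f(k(\xi'))$ for a minimiser. In particular, for a minimiser and $\ell,u\in\Gamma_\xi$ with $\ell<z:=k(\xi)<u$,
\begin{equation}\label{excl}
\begin{aligned}
k(\xi')<z&\ \Longrightarrow\ \Gamma_{\xi'}\cap[z,u)=\emptyset,\\
k(\xi')>z&\ \Longrightarrow\ \Gamma_{\xi'}\cap(\ell,z]=\emptyset.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Exchanging $\xi$ and $\xi'$ in $\lambda\delta_{(\xi,y^+)}+(1-\lambda)\delta_{(\xi,y^-)}+\delta_{(\xi',y)}$ changes the payoff by $w_n[f(k(\xi'))-f(k(\xi))]$. Lemma \ref{var} gives the first claim. A point $y$ violating \eqref{excl} would give a tent on $[\ell,u]$ with $f(k(\xi'))<f(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{last}]
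Let $\Xi$ be the set of $\xi$ for which $\Gamma_\xi$ has points strictly on both sides of $k(\xi)$. It contains almost every undecided history. Put
\[
\Gamma^u:=\{(k(\xi),y):\xi\in\Xi,\ y\in\Gamma_\xi,\ y>k(\xi)\},
\]
and define $\Gamma^l$ likewise with $y<k(\xi)$. For a maximiser we also allow $y=k(\xi)$ in both sets. All these sets are $\sigma$-compact. We claim that only countably many vertical sections of $\Gamma^u$ or $\Gamma^l$ have more than one point.

Consider a maximiser. Let $(z,u),(z',u')\in\Gamma^u$ with $z<z'$, and suppose $u'<u$. The fibre giving $(z,u)$ contains some $\ell<z$, so $\ell<z<z'\le u'<u$. The tent on $[\ell,u]$ with peak $u'$ has $f(z)<f(z')$, contrary to Lemma \ref{swap}. Thus $\Gamma^u$ is a non-decreasing set, and by reflection so is $\Gamma^l$. Their sections with several points span disjoint open intervals, which proves the claim.

Consider a minimiser. If the section of $\Gamma^u$ at $z$ contains $u_1<u_2$, choose rationals with $z<r<u_1<r'<u_2$. If some $z'<z$ had the same pair $(r,r')$, its section would meet $(r,r')\subset[z,u_2)$, contrary to \eqref{excl}. The argument for $\Gamma^l$ is symmetric.

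Let $\Lambda$ consist of the exceptional $z$ and the atoms of the law of $k(\xi)$. Over $k(\Xi)\setminus\Lambda$ the Borel sets $\Gamma^l,\Gamma^u$ are graphs, hence graphs of Borel functions $T_l,T_u$. By the definition of $\Xi$ we have $T_l(z)<z<T_u(z)$. This gives (i) and (ii).

Now let $\mu_{n-1}$ be continuous. Split the remaining histories into the sets $\{k=z\}$ for $z\in\Lambda$, and two further sets $E^+$ and $E^-$ on which $\pi_\xi$ is carried by $[k(\xi),\infty)$ and by $(-\infty,k(\xi)]$ respectively. Conditionally on each piece of positive mass, replace the last step by the coupling of Lemma \ref{shadow} with the same law of $X_n$. We take $X=X_{n-1}$, and $R=X_{n-1}$, $R=-k$ and $R=k$ in the three cases. Each $R$ has a continuous conditional law, and the new measure lies in $\M$.

On $\{k=z\}$ the price depends only on the law of $X_n$, so it is unchanged. For rational $z$, the old law of $X_n$ on $E^+\cap\{k\ge z\}$ is carried by $[z,\infty)$. The new law is smaller in convex order, so the same holds for it. Hence still $X_n\ge k$ almost surely on $E^+$, and the price is unchanged there. The set $E^-$ is symmetric.
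\end{proof}

\subsection{The Minimising Transports}

\begin{proof}[Proof of Theorem \ref{main} (c)]
Since $\mu$ is continuous, $\mu(k\in\Lambda)=0$. So every minimiser $\pi$ has a Borel set $O_\pi\subseteq\Xi$, consisting of almost all its undecided points, on which $\pi_x$ has the three-point form. By \eqref{excl}, if $x\in\Xi$ then $k(x)$ lies in no fibre other than $\Gamma_x$. Therefore \eqref{diag} holds on $O_\pi$ for every coupling of $\mu$ and $\nu$ carried by $\Gamma$.

Identity \eqref{diag} determines the mass of $\pi_x$ at $k(x)$ for almost every $x$. Total mass and mean then determine the other two masses.

Fix a minimiser $\pi^0$. Let $O:=O_{\pi^0}$ and let $\underline T_l,\underline T_u$ be its outer points. If $\pi^1$ is another minimiser, so is $\pi:=(\pi^0+\pi^1)/2$, and both $\pi^i$ are carried by the set $\Gamma$ of $\pi$. Hence $\pi^0_x=\pi^1_x=\pi_x$ almost everywhere on $O_\pi$. Almost every other point is decided for both. So $O_\pi=O$ up to a null set, and $\pi^1$ satisfies the stated conditions.

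Conversely, a coupling satisfying these conditions agrees with $\pi^0$ on $O$. It has the same conditional price off $O$, so it is a minimiser.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (d)]
The bounds on the number of points follow from Theorem \ref{last}. Let $\pi$ be the minimiser constructed in its proof and put $u(x):=\max\supp\pi_x\ge x$. We consider only points $x>x_*$ with $\supp\pi_x\subseteq\Gamma_x$. Let $x<x'$.

If both points are decided, then $u(x)\le u(x')$ off a null set, because $\pi$ is a left-curtain coupling on $E^+$. If $x$ is undecided, then $u(x')\ge x'>k(x)>k(x')$, and \eqref{excl} gives $u(x')\ge u(x)$.

It remains to compare a decided $x$ with undecided points to its right. Suppose two such points $x'<x''$ have $u(x'),u(x'')<u(x)$. Then $\pi_x$ has a second point $y^-\in[k(x),x)$. Exchange some mass of the pair $y^-,u(x)$ at $x$ against $u(x')$ at $x'$. The tent vanishes at $k(x)$ and $k(x')$, so the price does not change. Now $x'$ is joined to $u(x)$ and to a point below $k(x')$, while $u(x'')\in[k(x'),u(x))$. As in \eqref{excl}, a second exchange lowers the price strictly. This contradicts Lemma \ref{var}.

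Call an undecided $x'$ bad if some decided $x<x'$ has $u(x)>u(x')$. For a bad $x'$ choose rationals with $x<r<x'$ and $u(x')<r'<u(x)$. By the last paragraph no two bad points share a pair $(r,r')$. The bad points are thus countable and can be discarded. The statement on $(-\infty,x_*)$ follows by reflection.
\end{proof}

\subsection{The Upper Price}

For $\pi\in\M(\mu,\nu)$ put $\Delta_x(z):=\int(y-z)_+\,d\pi_x(y)-(x-z)_+\ge0$, so that $E[\Delta_X(z)]=\Delta(z)$. If $\Delta_x(z)=0$, then $\pi_x$ does not cross $z$: it is carried by $(-\infty,z]$ when $x\le z$, and by $[z,\infty)$ when $x\ge z$.

\begin{lemma}\label{slack}
Let $\pi\in\M(\mu,\nu)$ and let $g=g(X,Y)$ take values in $[0,1]$. Put $q:=E[g]$, $e:=E[Yg]$ and $r(t):=E[g;X>t]$. For $\ell\le t\le u$,
\begin{equation}\label{slackeq}
\begin{aligned}
N_t(\ell,u)-(u-\ell)r(t)={}&E[(Y-u)_+-(Y-u)g+\Delta_X(\ell);\,X\le t]\\
&+E[(Y-\ell)_+-(Y-\ell)g+\Delta_X(u);\,X>t].
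\end{aligned}
\end{equation}
Moreover $r\le h_{q,e}\le\min(q,\bar F)$ and $E[(aX+bY-K)g]\le J(q,e)$.
\end{lemma}

\begin{proof}
Identity \eqref{slackeq} follows from
\begin{gather*}
E[(Y-u)_+;X\le t]=E[\Delta_X(u);X\le t],\\
E[(Y-\ell)_+;X>t]=E[\Delta_X(\ell)+X-\ell;X>t],\\
E[(Y-u)g;X\le t]+E[(Y-\ell)g;X>t]=e-qu+(u-\ell)r(t).
\end{gather*}
Its right side is non-negative, so $r\le h_{q,e}$. Letting $u\to\infty$ or $\ell\to-\infty$ in \eqref{defh} gives the upper bound on $h_{q,e}$. The last claim follows from $E[Xg]=\int(r(t)-q\one_{t<0})\,dt$.
\end{proof}

Every point of $Z$ arises in this way. Hence the integral in $J$ is bounded in absolute value by $\int|x|\,d\mu$. Its integrand is Borel in $t$, since rational $\ell<t<u$ suffice in \eqref{defh}. The integrand is also an infimum of affine functions of $(q,e)$, and it is at most $\bar F(t)\one_{t\ge0}$. So $J$ is concave and, by Fatou's lemma, upper semi-continuous.

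\begin{proof}[Proof of Theorem \ref{main} (a)]
The maxima are attained, and Lemma \ref{slack} with $g=\one_{Y>k(X)}$ gives $\overline D\le\max J$. We will show that
\begin{equation}\label{goal}
J(q,e)+(b-a)_+\,(L(q)-e)\le\overline D\qquad\text{for all }(q,e)\in Z .
\end{equation}
This proves the first formula, and the second for $a<b$. Both sides of the second formula are Lipschitz in $a$, so it also holds for $a=b$.

Translating both marginals by $-x_*$ replaces $(q,e)$ by $(q,e-x_*q)$ and $K$ by $0$, and changes no term of \eqref{goal}. After dividing by $b$, we may thus assume $K=0$ and $b=1$.

\emph{Step 1: a smooth convex hedge.} Fix $\varepsilon>0$. Theorem \ref{duality} gives
\begin{equation}\label{sh}
(ax+y)_+\le\varphi(x)+\psi(y)+\eta(x)(y-x),\qquad \int\varphi\,d\mu+\int\psi\,d\nu<\overline D+\varepsilon .
\end{equation}
Replace $\psi(y)$ by $\sup_x[(ax+y)_+-\varphi(x)-\eta(x)(y-x)]$. This function is convex and no larger, hence Lipschitz. Convolution with a narrow symmetric kernel makes it smooth and raises it by a uniformly small amount. Finally add a small multiple of a smooth $\nu$-integrable $\chi\ge0$ with $\chi''>0$ and $\chi'(\R)=\R$, which exists by the de la Vall\'ee Poussin lemma. Then \eqref{sh} still holds, with $\psi$ smooth, $\psi''>0$ and $\psi'(\R)=\R$.

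\emph{Step 2: its double tangents.} Let $G:=(\psi')^{-1}$. The map $p\mapsto\int_p^{p+1}G$ is an increasing diffeomorphism of $\R$. Define $p(t)$, $\ell(t)$ and $u(t)$ by
\[
\int_{p(t)}^{p(t)+1}G=-at,\qquad \ell(t):=G(p(t)),\qquad u(t):=G(p(t)+1).
\]
Then $\ell(t)<-at<u(t)$ and $\gamma:=-p'=a/(u-\ell)$. Also
\begin{equation}\label{mom}
\int_{\ell(t)}^{u(t)}\psi''(z)\,dz=1,\qquad\int_{\ell(t)}^{u(t)}z\,\psi''(z)\,dz=-at .
\end{equation}
The functions $\ell$ and $u$ are continuous and strictly decreasing. They have fixed points $t_-$ and $t_+$ respectively, and $t_-<0<t_+$ because $\ell(0)<0<u(0)$. On $Q:=[t_-,t_+]$ we have $\ell(t)\le t_-\le t\le t_+\le u(t)$.

Since $\psi'(\ell)=p$ and $\psi'(u)=p+1$, the maps $\ell$ and $u$ push the measure $\gamma\,dt$ on $Q$ forward to $\psi''dz$ on $[\ell(t_+),t_-]$ and on $[t_+,u(t_-)]$ respectively. With $\sigma:=\int_Q\psi''$, the identities \eqref{mom} at $t=t_-$ therefore read
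\begin{equation}\label{cancel}
\sigma+\int_Q\gamma\,dt=1,\qquad\int_Qz\psi''\,dz+\int_Qu\gamma\,dt=-at_- .
\end{equation}
As $u-\ell\ge t_+-t_-$ on $Q$, we have $\int_Q\gamma\le a$. Thus $\sigma\ge(1-a)_+$.

\emph{Step 3: eliminating $(q,e)$.} We use $h_{q,e}\le q$ to the left of $Q$, the pair $(\ell(t),u(t))$ on $Q$, and $h_{q,e}\le\bar F$ to the right of $Q$. This gives
\[
J(q,e)\le e+aqt_-+aC_\mu(t_+)+\int_QN_t(\ell(t),u(t))\,\gamma(t)\,dt .
\]
Since $L(q)\le qz+C_\nu(z)$ for every $z$, we also have
\[
\sigma\,(L(q)-e)\le\int_Q\big(\Delta(z)+C_\mu(z)+qz-e\big)\psi''(z)\,dz .
\]
Add the two inequalities. On the right, the terms in $q$ and $e$ cancel by \eqref{cancel}. The terms in $\Delta$ sum to
\[
\int_{\ell(t_+)}^{u(t_-)}\Delta\psi''\,dz\le\int_\R\Delta\psi''\,dz=\int\psi\,d\nu-\int\psi\,d\mu .
\]
We obtain
\begin{equation}\label{almost}
J(q,e)+\sigma\,(L(q)-e)\le\int\psi\,d\nu+\int(\theta-\psi)\,d\mu,
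\end{equation}
where
\[
\theta(x):=a(x-t_+)_++\int_Q\big[(x-\ell(t))\one_{x>t}\,\gamma(t)+(x-t)_+\psi''(t)\big]\,dt .
\]

\emph{Step 4: $\theta-\psi\le\varphi$.} For $x\le t_-$ we have $\theta(x)=0$, and the claim follows from \eqref{sh} with $y=x$.

For $x\in Q$ we have
\[
\theta(x)=\psi(x)-\psi(\ell(x))-p(x)(x-\ell(x)),
\]
because both sides vanish at $t_-$ and have derivative $(x-\ell)\gamma+\psi'(x)-p$. Consider the affine function $\alpha(y):=-\psi(\ell)-p(y-\ell)$, with $\ell,u,p$ evaluated at $x$. It equals $(ax+y)_+-\psi(y)$ at $y=\ell$. It also does so at $y=u$, since by \eqref{mom}
\[
\psi(u)-\psi(\ell)-p(u-\ell)=\int_\ell^u(u-z)\psi''(z)\,dz=u+ax .
\]
By \eqref{sh}, $\alpha(y)\le\varphi(x)+\eta(x)(y-x)$ at $y=\ell$ and $y=u$, hence at $y=x$. This says $\theta(x)-\psi(x)\le\varphi(x)$.

The last display also gives $\theta(t_+)=(1+a)t_+$. Beyond $t_+$ the slope of $\theta$ is $1+a$ by \eqref{cancel}. So $\theta(x)=(1+a)x$ there, and the claim again follows from \eqref{sh} with $y=x$.

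The right side of \eqref{almost} is therefore less than $\overline D+\varepsilon$, which proves \eqref{goal}.
\end{proof}

\subsection{The Maximising Transports}

\begin{proof}[Proof of Theorem \ref{main} (b)]
Let $\pi$ be a maximiser and $A:=\{Y>k(X)\}$. Define $q,e,r$ as in Lemma \ref{slack} with $g=\one_A$. Then $\overline D\le J(q,e)\le\overline D$. So $(q,e)$ maximises $J$, and $r=h:=h_{q,e}$ Lebesgue-almost everywhere. We work with this pair and prove its uniqueness last.

\emph{Step 1: the interval.} The function $q-r(t)=\pi(A,X\le t)$ is continuous and non-decreasing. The function $\bar F(t)-r(t)=\pi(A^c,X>t)$ is continuous and non-increasing. Let $I$ be the open interval where both are positive. On $\{X\notin I\}$ the indicator $\one_A$ is almost surely a function of $X$, so almost every $x\notin I$ is decided. Off $I$ we have $r=h=\min(q,\bar F)$ by Lemma \ref{slack}.

The left side of \eqref{slackeq} equals
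\begin{align*}
R_t(\ell,u):={}&\Delta(\ell)+\Delta(u)+(q-r(t))(u-t)\\
&+(\bar F(t)-r(t))(t-\ell)+C_\mu(t)+qt-e .
\end{align*}
It is jointly continuous. Locally uniformly in $t\in I$ it is at least $c(u-\ell)-c'$ with $c>0$. Given $t\in I$, choose $t_j\to t$ with $h(t_j)=r(t_j)$, and $\ell_j\le t_j\le u_j$ with $R_{t_j}(\ell_j,u_j)\le(u_j-\ell_j)/j$. These pairs are bounded, so a limit point satisfies $\ell\le t\le u$ and $R_t(\ell,u)=0$. By \eqref{slackeq}, for any such pair we have almost surely
\begin{equation}\label{tight}
\begin{aligned}
&\text{on }\{X\le t\}:&&\Delta_X(\ell)=0,\ \text{ and }Y\ge u\text{ on }A;\\
&\text{on }\{X>t\}:&&\Delta_X(u)=0,\ \text{ and }Y\le\ell\text{ on }A^c.
\end{aligned}
\end{equation}

Suppose $\ell=u=t$. Then no mass crosses $t$, so $Y=t$ on both $A\cap\{X\le t\}$ and $A^c\cap\{X>t\}$. Both events have positive probability. This gives $x<x'$ with $k(x)<t\le k(x')$, which is impossible. Hence $\ell<u$, the infimum \eqref{defh} is attained, and $h(t)=r(t)$. Thus $I=\{h<\min(q,\bar F)\}$, and every attaining pair $(\ell_t,u_t)$ satisfies \eqref{tight}.

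\emph{Step 2: the graphs.} Let $s<t$ in $I$. The event $A^c\cap\{X>t\}$ has positive probability. On it $Y\le\ell_s<u_s$ and $\Delta_X(u_s)=0$, which forces $X<u_s$. So $t<u_s$, and symmetrically $\ell_t<s$. In particular $I$ is bounded.

On $\{s<X<t\}$ we now have $\ell_t<X<u_s$, and neither level is crossed. Together with \eqref{tight}, this shows that almost surely on this event
\begin{equation}\label{squeeze}
u_t\le Y\le u_s\ \text{ on }A,\qquad\ell_t\le Y\le\ell_s\ \text{ on }A^c .
\end{equation}
Since $\ell_s<X<u_t$, both cases have positive probability given $X$. Hence $u_t\le u_s$ and $\ell_t\le\ell_s$ whenever $\mu((s,t))>0$.

Let $I'$ be the set of points of $I$ all of whose one-sided neighbourhoods have positive mass. Then $\mu(I\setminus I')=0$. On $I'$ the functions $\ell_t,u_t$ are non-increasing, hence continuous outside a countable set. Apply \eqref{squeeze} with $s,t$ in a countable dense subset of $I'$. It follows that almost surely on $\{X\in I\}$ we have $Y=u_X$ on $A$ and $Y=\ell_X$ on $A^c$.

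\emph{Step 3: $\pi(Y=k(X))=0$.} Almost every fibre $\Gamma_x$ meets $[x,\infty)$. Suppose two such points $x_*<x<x'$ have $k(x)\in\Gamma_x$ and $k(x')\in\Gamma_{x'}$. Take $y^+\in\Gamma_{x'}$ with $y^+\ge x'$. The tent on $[k(x'),y^+]$ with peak $k(x)$ has $f(k(x'))=0<f(k(x))$, contrary to Lemma \ref{swap}. The half-line below $x_*$ is symmetric. This proves the claim, and with it $\ell_x<k(x)<u_x$ for $\mu$-a.e.\ $x\in I$.

\emph{Step 4: uniqueness.} Apply Steps 1 and 2 to the midpoint of two maximisers. On its interval $I$ their kernels coincide, since they have the same mean and are carried by the same two points. Off $I$, the indicator $\one_A$ is the same function of $X$ under both. Hence all maximisers have the same pair $(q,e)$.

Let $(q',e')$ be any maximum point of $J$ and let $\kappa,\beta\in\R$. For small $\varepsilon>0$ take a maximiser $\pi^\varepsilon$ for the parameters $(a,b+\varepsilon\beta,K-\varepsilon\kappa)$. Its pair $(q_\varepsilon,e_\varepsilon)$ maximises the sum of $J$ and the linear form with coefficients $\varepsilon(\kappa,\beta)$. So
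\[
\kappa q_\varepsilon+\beta e_\varepsilon\ge\kappa q'+\beta e' .
\]
Along a sequence $\varepsilon\to0$, $\pi^\varepsilon$ converges weakly to a maximiser of the original problem. By Step 3, and because the marginals are fixed, $(q_\varepsilon,e_\varepsilon)\to(q,e)$. As $\kappa,\beta$ were arbitrary, $(q',e')=(q,e)$.

Finally, a coupling of the stated form agrees with $\pi$ on $I$. Off $I$ its conditional price is at least that of $\pi$, by Jensen's inequality. So it is a maximiser.
\end{proof}

\begin{example}
Let $\mu$ and $\nu$ be uniform on $[-1,1]$ and $[-2,2]$, and let $a=b=1$, $K=0$. Symmetry and uniqueness give $q=1/2$, and (a) gives $e=L(1/2)=1/2$. Evaluating \eqref{defh} with $\Delta(z)=\frac18(2-|z|)_+^2-\frac14(1-|z|)_+^2$ yields
\[
I=(-\tfrac13,\tfrac13),\qquad\overline T_{u}(x)=-x+\sqrt{3-2x^2},\qquad\overline T_{l}(x)=-x-\sqrt{3-2x^2}.
\]
Hence $\max E|X+Y|=\frac89+\int_0^{1/3}\sqrt{3-2x^2}\,dx\approx1.459$. The comonotone bound is $3/2$.
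\end{example}

\subsection{The Earlier Steps}

\begin{proof}[Proof of Theorem \ref{early}]
We use independent bounded variables $V,W$ with $E[W]=0$. For (i), let $V$ be uniform on $[m,m+\frac13]$ and $W$ uniform on $\{j-\frac{m+1}2:1\le j\le m\}$. For (ii), take independent fair bits $\epsilon_j,\epsilon_j'$ and put
\[
V:=1+\sum_{j\ge1}\epsilon_j10^{-j},\qquad W:=3\sum_{j\ge1}\epsilon_j'10^{-j}-\tfrac16 .
\]
In both cases
\begin{equation}\label{decode}
v+v'+w\ \text{ determines }w\qquad(v,v'\in\supp V,\ w\in\supp W).
\end{equation}
Our reference model has $X_1=V$ and $X_2=V+W$. Choose $c$ so that both laws are supported in $(0,c/3)$, and write $S:=X_1+X_2+X_3$. Since $E[X_iX_j]=E[X_{\min(i,j)}^2]$, the expectation of a quadratic polynomial is constant on $\M$.

For the maximisation problem, let the last martingale step go to the two points $\pm c-X_1-X_2$. This defines $\mu_3$. Every $\pi\in\M$ has $E|S|\le(E[S^2])^{1/2}=c$. So the reference model is a maximiser, and every maximiser has $|S|=c$. Then $X_1+X_2=c\sgn X_3-X_3$ has the same law under all maximisers. Put $\omega:=1$.

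For the minimisation problem, let the last step go to $-X_1-X_2$ and $c$. Then $S\ge0$, so the reference model is a minimiser and every minimiser has $S\ge0$. Also $X_3\le c$ and $E[S(c-X_3)]=0$ throughout $\M$. Hence every minimiser has $X_3\in\{-X_1-X_2,c\}$. Put $\omega:=c-X_2>0$. Under a minimiser, for bounded Borel $g$,
\[
E[\omega g(X_1+X_2)]=E[(c-X_3)g(-X_3)],\qquad E[\omega g(X_1)]=E[(c-X_1)g(X_1)].
\]

In both problems, therefore, each of $X_1$, $X_2$ and $X_1+X_2$ has the same distribution under $\omega\,d\pi$ for all optimisers $\pi$. By \eqref{decode} we can write $X_2=V'+W'$ uniquely with $V'\in\supp V$ and $W'\in\supp W$. Here $V'$ is a function of $X_2$, and $X_1+V'$ is a function of $X_1+X_2$. Both functions are continuous by compactness. So
\[
E[\omega(X_1-V')^2]=E\big[\omega\big(2X_1^2+2(V')^2-(X_1+V')^2\big)\big]
\]
is the same for all optimisers. It vanishes in the reference model. Thus $X_1=V'$ under every optimiser, which fixes the law of $(X_1,X_2)$. The last step is fixed by its two destinations.
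\end{proof}

\section{The Continuous Time Case}

Let $0=t_0<t_1<\dots<t_n=T$ and let $\rho$ be a finite Borel measure on $[0,T]$. Put $w_1:=\rho([0,t_1])$ and $w_i:=\rho((t_{i-1},t_i])$ for $i\ge2$.

\begin{theorem}\label{cont}
Let $\phi:\R\to\R$ be convex and let $(M_t)_{t\le T}$ be a right-continuous martingale with $M_{t_i}\sim\mu_i$ for $1\le i\le n$. Then
\[
E\Big[\phi\Big(\int M_t\,d\rho(t)\Big)\Big]\le\sup_{\pi\in\M}E_\pi\Big[\phi\Big(\sum_iw_iX_i\Big)\Big].
\]
Right-continuity is not needed if $\rho$ has finite support. If $\rho(\{0\})=0$, the bound is sharp even among martingales with deterministic $M_0$.
\end{theorem}

The case $n=2$, $\rho=t_1\delta_t+(T-t_1)\delta_T$ with $t\le t_1$ is \cite[Conjecture 5.4]{St}, which is treated there for calls with equal weights. For $\rho=dt/T$ and two marginals, the sharp upper bound for the continuously averaged call is therefore given by Theorem \ref{main} (a) with $a=t_1/T$ and $b=1-a$.

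Let $\V$ be the class of Lipschitz functions $V(s,x)$ that are convex in $s$ and for which $V(s',x)-V(s,x)$ is non-decreasing in $x$ whenever $s<s'$. For $w\ge0$ let $\T_wV(s,\cdot)$ be the concave envelope of $y\mapsto V(s+wy,y)$.

\begin{lemma}\label{env}
Let $V\in\V$ and $w,\varepsilon\ge0$.
\begin{enumerate}[(i)]
\item $\T_wV(s+\varepsilon x,x)\le\T_{w+\varepsilon}V(s,x)$.
\item If $\T_wV$ is finite at one point, then $\T_wV\in\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The right derivative $m(y):=\partial_s^+V(s+\varepsilon x+wy,y)$ is non-decreasing in $y$. Hence
\[
V(s+(w+\varepsilon)y,y)-V(s+\varepsilon x+wy,y)\ge\varepsilon(y-x)m(y)\ge\varepsilon(y-x)m(x).
\]
The last term is affine in $y$ and vanishes at $x$. Comparing concave envelopes at $x$ gives the claim.

(ii) We have $\T_wV(s,x)=\sup E[V(s+w(x+\zeta),x+\zeta)]$ over centred, finitely valued $\zeta$. So $\T_wV$ is Lipschitz and convex in $s$. For $s<s'$ put $f(y):=V(s+wy,y)$ and $g(y):=V(s'+wy,y)$. Then $g-f$ is non-decreasing, and we need the same for the envelopes $\hat g-\hat f$.

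If this fails, then $\hat g'(x)<p<\hat f'(x)$ for some $x$ and $p$. Subtract $py$ from both functions, so that $p=0$. A function and its concave envelope have the same supremum, so
\[
\sup_{y\le x}f<\sup_{y\ge x}f,\qquad\sup_{y\ge x}g<\sup_{y\le x}g .
\]
But with $c:=g(x)-f(x)$ we have $g\le f+c$ to the left of $x$ and $g\ge f+c$ to the right. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cont}]
A convex function is an increasing limit of Lipschitz convex functions, so we may assume $\phi$ is Lipschitz. We may also assume that $\rho$ is carried by a finite grid containing all $t_i$. Indeed, rounding time up to such a grid preserves the $w_i$. As the mesh tends to zero the integrals converge in $L^1$, by right-continuity and uniform integrability.

Take a hedge \eqref{hedge} for $\phi(\sum w_ix_i)$ and define
\[
V_n(s,x):=\phi(s)-\varphi_n(x),\qquad V_{i-1}(s,x):=\T_{w_i}V_i(s,x)-\varphi_{i-1}(x).
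\]
By backward induction, $V_i\in\V$ and
\[
V_i\Big(\sum_{j\le i}w_jx_j,\,x_i\Big)\le\sum_{j<i}\big[\varphi_j(x_j)+\eta_j(x_1,\dots,x_j)(x_{j+1}-x_j)\big].
\]
For the induction step, note that the right side is affine in $x_i$. Take the concave envelope in $x_i$, evaluate it at $x_{i-1}$ and apply Lemma \ref{env} (ii). For $i=1$ we obtain $\T_{w_1}V_1(0,\cdot)\le0$. By Lemma \ref{env}, also $\T_wV_i\in\V$ for $0\le w\le w_i$.

Put $S_t:=\int_{[0,t]}M\,d\rho$. Let $\tau<\tau'$ be consecutive grid points in $[t_{i-1},t_i]$, and put $w:=\rho((\tau,t_i])$ and $w':=\rho((\tau',t_i])$. Lemma \ref{env} (i) and the conditional Jensen inequality give
\[
E[\T_{w'}V_i(S_{\tau'},M_{\tau'})]\le E[\T_wV_i(S_\tau,M_{\tau'})]\le E[\T_wV_i(S_\tau,M_\tau)].
\]
Chaining these inequalities and using $V_i\le\T_0V_i$, we get for $i\ge2$
\[
E[V_i(S_{t_i},M_{t_i})]\le E[V_{i-1}(S_{t_{i-1}},M_{t_{i-1}})]+\int\varphi_{i-1}\,d\mu_{i-1}.
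\]
For $i=1$, one more use of Lemma \ref{env} (i) at time $0$ gives
\[
E[V_1(S_{t_1},M_{t_1})]\le E[\T_{w_1}V_1(0,M_0)]\le0 .
\]
Summing, $E[\phi(S_T)]\le\sum_i\int\varphi_i\,d\mu_i$. Theorem \ref{duality} now gives the bound.

For sharpness, return to general $\phi$ and $\rho$ with $\rho(\{0\})=0$, and take any $\pi\in\M$. Let $M$ start at the common mean, jump to $X_i$ at time $t_{i-1}+\varepsilon$, and stay constant otherwise. As $\varepsilon\downarrow0$, $\int M\,d\rho$ tends to $\sum w_iX_i$ almost surely and in $L^1$. Fatou's lemma, applied to $\phi$ minus an affine minorant, completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMS} H.~Albrecher, P.~A.~Mayer and W.~Schoutens. General lower bounds for arithmetic Asian option prices. \emph{Appl. Math. Finance} 15, 2008.
\bibitem{BS} N.~B\"auerle and D.~Schmithals. Consistent upper price bounds for exotic options given a finite number of call prices and their convergence. arXiv:1907.09144.
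\bibitem{BG} M.~Beiglb\"ock and C.~Griessler. A land of monotone plenty. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 19, 2019.
\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17, 2013. Numbering as in arXiv:1106.5929.
\bibitem{BJ16} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 2016.
\bibitem{BJ21} M.~Beiglb\"ock and N.~Juillet. Shadow couplings. \emph{Trans. Amer. Math. Soc.} 374, 2021. Numbering as in arXiv:1609.03340.
\bibitem{CK} A.~M.~G.~Cox and S.~K\"allblad. Model-independent bounds for Asian options: a dynamic programming approach. \emph{SIAM J. Control Optim.} 55, 2017.
\bibitem{DDG} J.~Dhaene, M.~Denuit, M.~J.~Goovaerts, R.~Kaas and D.~Vyncke. The concept of comonotonicity in actuarial science and finance: applications. \emph{Insurance Math. Econom.} 31, 2002.
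\bibitem{EKK} L.~Engstr\"om, S.~K\"allblad and J.~Karlsson. Computation of robust option prices via structured multi-marginal martingale optimal transport. arXiv:2406.09959.
\bibitem{GO} G.~Guo and J.~Ob\l\'oj. Computational methods for martingale optimal transport problems. arXiv:1710.07911.
\bibitem{HS} S.~Herrmann and F.~Stebegg. Robust pricing and hedging around the globe. arXiv:1707.08545.
\bibitem{HK} D.~Hobson and M.~Klimmek. Robust price bounds for the forward starting straddle. \emph{Finance Stoch.} 19, 2015.
\bibitem{HN} D.~Hobson and A.~Neuberger. Robust bounds for forward start options. \emph{Math. Finance} 22, 2012.
\bibitem{PH} B.~Pass and J.~Hiew. Remarks on multi-period martingale optimal transport. arXiv:2506.05505.
\bibitem{RS} L.~C.~G.~Rogers and Z.~Shi. The value of an Asian option. \emph{J. Appl. Probab.} 32, 1995.
\bibitem{St} F.~Stebegg. Model-independent pricing of Asian options via optimal martingale transport. arXiv:1412.1429.
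\end{thebibliography}

\end{document}
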